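# Local Bandwidth Matrices for Images with Edges and Bounded Gaussian Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**

An image is observed in Gaussian white noise of level $n^{-1/2}$. It is assumed to be an $L^2$-limit of smooth images with uniformly bounded grey values and total variation, whose graphs have total positive Gaussian curvature $O(S^{\alpha-2})$ when the contrast is divided by $S\ge1$. Here $2\le\alpha\le3$. Such images may jump along curved edges.

The minimax rate for the $L^p$-loss on an interior square, $1\le p<\infty$, is shown to be $n^{-\min\{1/3,\,2/(p(1+\alpha))\}}$, up to a factor $\exp(C\sqrt{\log n})$. One kernel estimator with a data-driven local bandwidth matrix attains it for all $\alpha$ and $p$. For $\alpha=2$ the mean integrated squared error is $n^{-2/3+o(1)}$. The case $\alpha=3$ is a plain bound on the curvature, and its rate changes at $p=3/2$. The proof rests on a quantitative version of the theorem that flat surfaces are ruled, which needs no bound on the slope.

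*Key words:* bivariate kernel regression, local bandwidth matrix, edges, Gaussian curvature, minimax rate

## 1 Introduction

This paper asks for which images smoothing over locally chosen ellipses works. Friederichs (2002, Section 2.3.2) computed the asymptotic mean squared error at the best local bandwidth matrix. It is proportional to $n^{-2/3}(\det D^2r)^{1/3}$, where $D^2r$ is the Hessian of the image $r$. So the curvature of the image surface seems to be all that matters. But the formula holds for a fixed smooth function at a point with definite Hessian. It says nothing at saddle points or edges, and it is not uniform in $r$.

Uniform results are known for special models. The squared error $n^{-2/3}$ is attainable, up to logarithms, for piecewise $C^2$ images with $C^2$ edges, the so-called cartoons (Korostelev and Tsybakov (1993); Donoho (1999)). For Lipschitz convex functions it follows from the entropy bound of Bronshtein (1976). Bounded variation alone gives $n^{-1/2}$ (del Álamo et al. (2021)).

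The closest work is that of Mirebeau and Cohen (2010). They looked for one measure of smoothness that covers edges, proposed $\int|\det D^2r|^{1/3}$, and showed that it stays bounded when a cartoon is mollified. As they point out, it controls the approximation error only asymptotically, for each fixed function. Elsey and Esedoḡlu (2009) and Brito-Loeza et al. (2016) use total Gaussian curvature as a penalty for denoising. I know of no minimax theory for discontinuous images under such a constraint.

Here such a theory is given in the white noise model, with the loss taken away from the border. The classes $\mathcal F_\alpha$, $2\le\alpha\le3$, are $L^2$-closures of sets of smooth images. They bound the grey values, the total variation and the positive part of the curvature. The last condition limits the average number of local extrema of the tilted images $r(z)-s\cdot z$. It is thus a qualitative smoothness assumption, like those of Mammen (1991) in one dimension. Up to a factor $n^{o(1)}$, the rates for the $L^p$-norm of the error are as follows.

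| Constraint on a bounded image of bounded variation | Minimax rate |
|---|---|
| none (del Álamo et al. (2021)) | $n^{-\min\{1/4,\,1/(2p)\}}$ |
| bounded positive curvature ($\alpha=3$) | $n^{-\min\{1/3,\,1/(2p)\}}$ |
| the same at every reduced contrast ($\alpha=2$) | $n^{-\min\{1/3,\,2/(3p)\}}$ |

The last class contains cartoons with a closed edge and non-vanishing jump, as well as convex and saddle-shaped images. So the cartoon rate needs no description of the edges and no pointwise bound on any derivative. The second line shows that a plain curvature bound improves on total variation exactly for $p<2$.

Section 2 contains the geometry and the construction of ideal bandwidth matrices. The data-driven choice is described in Section 3. The upper and lower bounds are proved in Section 4.

## 2 Theory of Kernel Regression under a Curvature Bound

### 2.1 Definitions and Assumptions

The data are
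$$dY(z)=r(z)\,dz+n^{-1/2}\,dW(z),\qquad z=(x,y)\in[0,1]^2,\quad n\ge3,$$
where $W$ is white noise. The loss is measured on $A=[\delta,1-\delta]^2$ for a fixed $\delta\in(0,1/4)$. Put $A'=[\delta/2,1-\delta/2]^2$.

The kernel $K$ is bounded, rotation invariant, supported in the unit disc, and has integral one. For an invertible matrix $B$ let
$$\hat r(z;B)=\frac1{|\det B|}\int K\big(B^{-1}(z-u)\big)\,dY(u).$$
If the window lies in $[0,1]^2$, this estimator is unbiased for affine functions and has variance $M/(n|\det B|)$, with $M=\int K^2$. It depends only on $BB^t$, so it has three bandwidth parameters.

For a smooth function $g$ put
$$\kappa(g;U)=\int_U\frac{|\det D^2g|}{(1+|\nabla g|^2)^{3/2}}\,dz,\qquad \kappa_+(g)=\int_{[0,1]^2}\frac{(\det D^2g)_+}{(1+|\nabla g|^2)^{3/2}}\,dz.$$
These are the total absolute and the total positive Gaussian curvature of the graph. The first is the area, with multiplicity, covered on the sphere by the unit normal.

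**Definition 2.1** *For $2\le\alpha\le3$ and $L,V\ge1$, the class $\mathcal F_\alpha(L,V)$ is the $L^2$-closure of the set of smooth functions $r$ on $[0,1]^2$ with*
$$|r|\le1,\qquad\int|\nabla r|\le L,\qquad\kappa_+(r/S)\le VS^{\alpha-2}\quad\text{for all }S\ge1.$$

Since $\kappa_+(r/S)\le S\kappa_+(r)$, the last condition for $\alpha=3$ is just $\kappa_+(r)\le V$. Let $N_r(s)$ be the number of nondegenerate local extrema of $r(z)-s\cdot z$. By the area formula,
$$\kappa_+(r/S)=\int_{\mathbb R^2}N_r(Ss)\,(1+|s|^2)^{-3/2}\,ds.$$

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $L$, $\delta$ and $K$. Write $\ell_n=\exp\sqrt{\log n}$.

**Remark 2.2** The following images with $|r|\le1$ belong to $\mathcal F_2(L,V)$ for suitable $L,V$.

- *Convex images.* Their smooth convex approximations have $N_r\le1$.
- *Smooth images with $\det D^2r\le0$ and $\int|\nabla r|\le L$.* They have $N_r=0$.
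- *Cartoons.* Let $r=r_1$ inside and $r=r_0$ outside a closed $C^2$ curve in $(0,1)^2$. Assume that $r_i\in C^2([0,1]^2)$, $|r_i|\le1$ and $r_0\ne r_1$ on the curve.

To check the last case, let $d$ be the signed distance to the curve and $\chi$ a smooth step function whose derivative is unimodal and supported in $[-1,1]$. Consider $r^\epsilon=r_0+(r_1-r_0)\chi(d/\epsilon)$ and put $\vartheta(d)=\chi'(d/\epsilon)/\epsilon$. In the layer $|d|\le\epsilon$, with constants depending on the cartoon,
$$1+|\nabla r^\epsilon|\ge c\vartheta,\qquad|\det D^2r^\epsilon|\le C(1+\vartheta+|\vartheta'|)(1+\vartheta).$$
Hence the layer contributes at most $CS\int|\vartheta'|(S+\vartheta)^{-2}+C\epsilon\le C$ to $\kappa_+(r^\epsilon/S)$. The rest of the square contributes $O(1)$. A further approximation in $C^2$ makes $r^\epsilon$ smooth.

### 2.2 Positive and Absolute Curvature

In the interior, the negative curvature is controlled by the positive curvature.

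**Lemma 2.3** *If $g$ is smooth on $[0,1]^2$ and $\int|\nabla g|\le L$, then $\kappa(g;A')\le2\kappa_+(g)+C$.*

**Proof:** By Fubini's theorem there is $t\in[\delta/6,\delta/3]$ such that the curve on the graph above $\partial[t,1-t]^2$ has length at most $C$. Divide it into $k\le C$ arcs of length at most $\delta/20$. Replace each arc by a minimizing geodesic of the graph with the same end points. The projection to the plane does not increase lengths. Therefore these geodesics exist, their projections avoid $A'$ and the border, and the closed polygon still winds once around $A'$.

Two minimizing geodesics meet in a connected set or only at their end points. So the polygon contains a simple closed geodesic polygon with at most $Ck^2$ corners that surrounds $A'$. By the Gauss-Bonnet theorem, the signed curvature of the enclosed disc is at least $-C\pi k^2$. Its absolute curvature is twice its positive curvature minus its signed curvature. ■

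### 2.3 Surfaces with Small Curvature

Let $D_\rho$ be the closed disc of radius $\rho$ around the origin, $Q=[-1,1]^2$ and $R=1000$. Let $m\ge m_0$ be an integer, where $m_0$ is a large absolute constant, and put $w=1/m$.

**Definition 2.4** *Divide $Q$ into $2R$ columns of width $1/R$ with centres $x_i$. A split is given by slopes $\beta_{ij}\in w\mathbb Z\cap[-2,2]$, $|j|\le2m$, with $|\beta_{i,j+1}-\beta_{ij}|\le w$. The piece $Q_{ij}$ is the part of column $i$ between the line $y=jw+\beta_{ij}(x-x_i)$ and the next line above it. It is empty for $j=2m$. The associated affine map is*
$$T_{ij}(\zeta_1,\zeta_2)=\Big(x_i+\frac{\zeta_1}{2R},\ jw+\frac{\beta_{ij}\zeta_1}{2R}+2w\zeta_2\Big).$$
*The same construction with $x$ and $y$ interchanged is also called a split.*

For $|x-x_i|\le1/2$, the vertical distance between consecutive lines lies in $[w/2,3w/2]$. Hence the pieces partition $Q$ up to null sets, and $Q_{ij}\subset T_{ij}(Q)$. The ellipses $F_{ij}=T_{ij}(D_R)$ lie in $D_5$ and cover each point at most $C$ times. The Jacobian of $T_{ij}$ has absolute value $w/R$.

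The distance of a function $g$ from the affine functions is measured by
$$\Psi(g)=\int_{D_R}|\nabla g-\overline{\nabla g}|,$$
where the bar is the mean over $D_R$. Replacing the mean by any other vector gives at least $\Psi(g)/2$. A change of variables therefore shows that, for every real $\sigma$,
$$\Psi(g\circ T_{ij})\le\frac Cw\int_{F_{ij}}|g_x+\beta_{ij}g_y-\sigma|+C\int_{F_{ij}}|g_y|.\tag{1}$$

If $\int_{D_R}|\nabla g|\le1$, every split thus has $\sum_{i,j}\Psi(g\circ T_{ij})\le C/w$. For small curvature the factor $1/w$ can be removed.

**Proposition 2.5** *Let $g$ be smooth on $D_R$, with $\int_{D_R}|\nabla g|\le1$ and $\kappa(g;D_R)\le w^9$. Then there is a split with*
$$\sum_{i,j}\Psi(g\circ T_{ij})\le C.$$

This is a quantitative form of the fact that flat surfaces are ruled (Hartman and Nirenberg (1959); Pogorelov (1973); see also Korobkov (2007)). The graph may contain arbitrarily steep walls.

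Write $X(z)=(z,g(z))$. Let $\nu$ be the upward unit normal and $dA$ the area element, so that $\nu\,dA=(-g_x,-g_y,1)\,dz$. The proof needs a lemma. It says that a cap with an almost constant normal along its rim has almost that normal inside.

**Lemma 2.6** *Let $D=D_\rho$ with $\rho\le R$, and let $g$ be smooth on $D$ with $|g|\le2$. Let $\Delta\subset D$ be a closed topological disc with piecewise smooth boundary, and let $F\subset D$ be compact. Assume that there are unit vectors $\nu_0\in\mathbb R^3$ and $e\in\mathbb R^2$ with*

- *$|\nu-\nu_0|\le2w^3$ on $\partial\Delta\setminus\partial D$,*
- *$e\cdot(z-z')\ge w$ for all $z\in F$ and $z'\in\Delta\cap\partial D$.*

*Then*
$$\int_{\Delta\cap F}|\nu\times\nu_0|\,dA\le Cw^2\int_\Delta dA+Cw^{-7}\kappa(g;\Delta).$$

**Proof:** Put $h=w^3$ and regard $e$ as a horizontal vector in $\mathbb R^3$. For a unit vector $v$, call $\{z\in\Delta:\nu\cdot v=0\}$ the contour, and let $J(v)$ be the integral of $|d\nu|$ along it. By Sard's theorem, zero is a regular value of $\nu\cdot v$ for almost all $v$. For such $v$, $J(v)$ is the integral of the multiplicity of $\nu|_\Delta$ over the great circle $v^\perp$. Hence
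$$\int_{S^2}J(v)\,dv=2\pi\kappa(g;\Delta).\tag{2}$$

Let $c_1$ be a small absolute constant. It is first shown that every regular $v$ with $\nu_0\cdot v<-2h$ and $|v\cdot e|\le2c_1w$ satisfies
$$\int_{\Delta\cap F}(\nu\cdot v)_+\,dA\le CJ(v).\tag{3}$$

There is a unit vector $e'\perp v$ with $|e'-e|\le4c_1w$. Since $|X|\le R+2$, the function $e'\cdot X$ on $F$ exceeds its values on $\Delta\cap\partial D$ by at least $w/2$. Choose Cartesian coordinates $X_1,X_2$ in the plane $v^\perp$, with $X_2=e'\cdot X+\text{const}$, such that $X_2>0$ on $F$ and $X_2<0$ on $\Delta\cap\partial D$. For almost every such constant, the curve $X_2=0$ is regular and transversal to the contour.

The closure of $O=\{z\in\Delta:\nu\cdot v>0,\ X_2>0\}$ does not meet $\partial\Delta$. By Stokes' theorem,
$$\int_O\nu\cdot v\,dA=\Big|\int_OdX_1\wedge dX_2\Big|=\Big|\int_{\partial O}X_2\,dX_1\Big|.$$
Only the contour contributes. Its part in $\partial O$ consists of closed curves and of arcs with $X_2=0$ at both ends.

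Consider one of these curves. Moving the origin to its initial point does not change $\int X_2\,dX_1$. Along the curve, $\nu=(\cos\omega,\sin\omega)$ in the coordinates $X_1,X_2$, and $\cos\omega\,dX_1+\sin\omega\,dX_2=0$. Put
$$\varphi=X_1\cos\omega+X_2\sin\omega,\qquad\psi=-X_1\sin\omega+X_2\cos\omega.$$
The classical computation with the support function $\varphi$ gives
$$d\varphi=\psi\,d\omega,\qquad X_1\,dX_2-X_2\,dX_1=d(\varphi\psi)+(\varphi^2-\psi^2)\,d\omega.$$
Both $\varphi$ and $\psi$ are bounded, and $\varphi$ starts at zero. So $|\varphi|\le C\int|d\omega|$. Since $X_1X_2$ vanishes at both ends, it follows that $|\int X_2\,dX_1|\le C\int|d\omega|$. Summation over the curves proves (3).

Now take a unit vector $v_1$ orthogonal to $\nu_0$ and $e$. Let $v_2$ be its rotation about $\nu_0$ by the angle $c_1w$. Then
$$|\nu\times\nu_0|\le Cw^{-1}\big(|\nu\cdot v_1|+|\nu\cdot v_2|\big).$$
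For $u\in\{\pm v_1,\pm v_2\}$, the unit vectors $v$ with $|v-u|\le10h$ and $\nu_0\cdot v<-2h$ form a set of area at least $ch^2$. They satisfy $|v\cdot e|\le2c_1w$. By (2), one of them is regular and has $J(v)\le C\kappa(g;\Delta)/h^2$. Finally use $(\nu\cdot u)_+\le(\nu\cdot v)_++10h$ and (3). ■

**Proof of Proposition 2.5:** Put $h=w^3$.

*Normalization.* Choose $\rho\in[R/2,R]$ with $\int_{\partial D_\rho}|\nabla g|\le1$ and write $D=D_\rho$. After adding a constant, $|g|\le1$ on $\partial D$. Suppose that $|g|>2$ somewhere in $D$. Then $g(z)-s\cdot z$ has an interior extremum for every $|s|<1/(2R)$, so $\kappa(g;D)\ge c$. This is impossible for large $m_0$. Hence $|g|\le2$ on $D$. Also $\int_DdA\le C$.

*Regions with an almost constant tangent plane.* Consider $\Pi=(\nu,\nu\cdot X):D\to\mathbb R^4$. Because $d(\nu\cdot X)=X\cdot d\nu$, the image of $D$ under any pair of coordinates of $\Pi$ has area at most $Cw^9$.

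Let $\xi$ be uniformly distributed on $[0,h)^4$. The probability that two of the four sets $\{\Pi_i\in\xi_i+h\mathbb Z\}$ meet is at most $Cw^9/h^2<1$. Fix $\xi$ such that they are disjoint and such that all these levels are regular, both on $D$ and on $\partial D$. The four sets then consist of finitely many disjoint smooth curves. Each is a closed curve in the interior or an arc joining two points of $\partial D$.

The arcs divide $D$ into closed topological discs $\Delta_k$. Remove from $\Delta_k$ the interiors of the closed curves, and call the remaining closed region $U_k$. It contains $\partial\Delta_k$, and every coordinate of $\Pi$ varies by at most $h$ on it. If $\nu_k$ is the normal at some point of $U_k$, then
$$|\nu(z)-\nu_k|\le2h,\qquad|\nu_k\cdot(X(z)-X(z'))|\le Ch\qquad(z,z'\in U_k).\tag{4}$$

Replace each arc by the straight chord with the same end points. The chords are disjoint. They divide $D$ into convex faces $H_k=\operatorname{conv}(\Delta_k\cap\partial D)$. The $H_k$ and the $\Delta_k$ have the same adjacency graph, which is a tree.

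*A foliation by lines.* Call a chord central if it meets $D_{10}$. Suppose first that central chords exist. Their lines do not cross inside $D$, so they make angles of at most $2\arcsin(1/50)$. After interchanging $x$ and $y$ if necessary, they have equations
$$y=t_l+\beta_lx,\qquad|\beta_l|\le2,\qquad t_1<t_2<\cdots,\qquad|t_l|\le23.$$
Each of them extends over $|x|\le100$. As they are disjoint, $|\beta_{l+1}-\beta_l|\le(t_{l+1}-t_l)/100$.

Let $z_l^\pm=(x_l^\pm,y_l^\pm)$ be the right and left end points of chord $l$, and put
$$v(t_l)=\frac{X(z_l^+)-X(z_l^-)}{x_l^+-x_l^-}.$$
Extend this to $v(t)=(1,\beta(t),\sigma(t))$, $t\in\mathbb R$, linearly between the $t_l$ and constantly outside. Then $|v|\le3$, and $\beta$ has Lipschitz constant $1/100$. The end points move monotonically along $\partial D$, where $g$ has variation at most one. So $\sigma$ has total variation at most $C$.

The lines $y=t+\beta(t)x$ foliate the strip $|x|\le50$. They are called leaves. It is claimed that
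$$|\nu_k\cdot v(t)|\le Ch\quad\text{if }H_k\text{ contains a point of }D_6\text{ on the leaf }t.\tag{5}$$
Indeed, $v(t)$ is a convex combination of the vectors $v(t_l)$ of the one or two central chords next to the point. The point can be joined to each of these chords within $D_{10}$ without crossing another chord. So they are sides of $H_k$, their end points lie in $U_k$, and (4) gives (5).

If there is no central chord, one face $H_k$ contains $D_{10}$. The convex hull of $X(\Delta_k\cap\partial D)$ then contains points $(\pm1,0,\sigma_\pm)$ with $|\sigma_\pm|\le1$. By (4), the constant vector $v=(1,0,(\sigma_+-\sigma_-)/2)$ satisfies (5).

*The split.* Let $t_{ij}$ be the leaf through $(x_i,jw)$, and let $\beta_{ij}$ be $\beta(t_{ij})$ rounded down to $w\mathbb Z$. This defines a split. Let $\omega_{ij}$ be the variation of $\sigma$ on $[t_{ij}-Cw,t_{ij}+Cw]$, where $C$ is so large that this interval contains all leaves passing within distance $w$ of $F_{ij}$. These intervals have bounded overlap, so $\sum_{i,j}\omega_{ij}\le C$.

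Fix $F=F_{ij}$. Let $I$ be the set of all $k$ for which $H_k$ meets the closed $w$-neighbourhood of $F$. This is a subtree. The disc $D$ is the union of the $U_k$, $k\in I$, and of closed discs $\Delta$ with disjoint interiors. Each $\Delta$ is attached along one of the curves to some $U_k$, $k\in I$. There are two types:

- $\Delta$ is bounded by a closed curve, so that $\Delta\cap\partial D$ is empty.
- $\Delta$ is the union of a branch of the tree outside $I$. Then $\operatorname{conv}(\Delta\cap\partial D)$ is the union of the faces of this branch, and its distance from the convex set $F$ is at least $w$.

In both cases Lemma 2.6 applies with $\nu_0=\nu_k$. Let $k(z)\in I$ be the index of the region which contains $z$, or to which the disc containing $z$ is attached. Summation over the discs and (4) give
$$\int_F|\nu\times\nu_{k(z)}|\,dA\le Ch+Cw^2+Cw^{-7}w^9\le Cw^2.\tag{6}$$

For $k\in I$, choose a leaf $t$ through a point of $H_k$ within distance $w$ of $F$. By (5),
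$$|\nu\cdot v(t)|\le3|\nu\times\nu_k|+Ch.$$
The vector $(1,\beta_{ij},\sigma(t_{ij}))$ differs from $v(t)$ by at most $Cw$ in the second coordinate and by at most $\omega_{ij}$ in the third. Since $\nu\,dA=(-g_x,-g_y,1)\,dz$ and $F$ has area at most $Cw$, (6) yields
$$\int_F|g_x+\beta_{ij}g_y-\sigma(t_{ij})|\le Cw^2+Cw\int_F|g_y|+Cw\,\omega_{ij}.$$
Insert this in (1) and sum over the at most $C/w$ pairs $(i,j)$. ■

### 2.4 Ideal Bandwidth Matrices

From now on $m=\max(m_0,\lceil\ell_n\rceil)$ and $k^*=\lceil\sqrt{\log n}\,\rceil$. Splits are applied repeatedly, each in the coordinates of the current window.

**Definition 2.7** *Tile $A$ by a fixed number of squares with half side $b_0\le\delta/(2R)$. These are the roots. Every node $u$ carries an affine map $T_u(\zeta)=z_u+B_u\zeta$ and a region $P_u\subset T_u(Q)$. For a root, $B_u$ is $b_0$ times the identity and $P_u=T_u(Q)$ is its square. A node is either left as a terminal node or given a split. In the second case its children carry the maps $T_u\circ T_{ij}$ and the regions $P_u\cap T_u(Q_{ij})$. A forest $\tau$ is any outcome of this construction with depth at most $k^*$. Its number of nodes is $|\tau|$.*

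The terminal regions partition $A$ up to null sets. The forest defines the local bandwidth matrix $B_\tau(z)=B_u$ for $z\in P_u$, $u$ terminal.

Put $E_u=T_u(D_R)$. These ellipses lie in $A'$, and those of depth $k$ cover each point at most $C^{k+1}$ times. At depth $k$ one has $|\det B_u|=b_0^2(Rm)^{-k}$. This is always at least $cn^{-2}$, and it is at most $1/n$ for $k=k^*$.

The following exponents are used:
$$q=\frac2{\alpha-1}\in[1,2],\qquad\theta=\frac1{1+\alpha}=\frac q{2(1+q)},\qquad p_\alpha=\frac6{1+\alpha}=\frac{3q}{1+q}.$$

**Proposition 2.8** *Let $r\in\mathcal F_\alpha(L,V)$ and $1/(2n)\le\eta\le1$. There is a forest with*
$$|\tau|\le\ell_n^C\,V^\theta\eta^{-1/(1+q)}$$
*such that, for every terminal node $u$, some affine function $f_u$ satisfies $\int_{E_u}|r-f_u|^q\le C\eta$.*

**Proof:** There are finitely many forests, and the conclusion is preserved under $L^2$-limits. So $r$ may be assumed to be smooth and to satisfy the inequalities of Definition 2.1.

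Let $\lambda$ be the measure $(1+|\nabla r|)\,dz$. For a node $u$ put
$$\Psi_u=\Psi(r\circ T_u),\qquad\gamma_u=\big(|\det B_u|\,\Psi_u^q\big)^{1/(1+q)},\qquad S_u=\frac{\lambda(E_u)}{|\det B_u|}.$$
Then $1\le S_u\le Cn^2$. Define a second measure by
$$\mu(E)=\sum_SS^{2-\alpha}\kappa(r/S;E),$$
where $S$ runs through the powers of two between $1$ and $2Cn^2$. By Lemma 2.3, $\mu(A')\le CV\log n$.

It is shown first that every node $u$ has a split whose children $u'$ satisfy
$$\sum_{u'}\gamma_{u'}\le C\gamma_u+Cm^5\lambda(E_u)^{1-\theta}\mu(E_u)^\theta.\tag{7}$$
The case $\Psi_u=0$ is trivial. Otherwise let $s_u$ be the mean of $\nabla r$ on $E_u$, so that $|s_u|\le S_u$, and put
$$g(\zeta)=\big(r(T_u\zeta)-s_u\cdot B_u\zeta\big)/\Psi_u.$$
Then $\int_{D_R}|\nabla g|=1$ and $\Psi_{u'}=\Psi_u\Psi(g\circ T_{ij})$. Since $\sum_{u'}|\det B_{u'}|\le10|\det B_u|$, Hölder's inequality gives
$$\sum_{u'}\gamma_{u'}\le C\gamma_u\Big(\sum_{i,j}\Psi(g\circ T_{ij})\Big)^{q/(1+q)}.\tag{8}$$
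Let $b$ be the smaller singular value of $B_u$. Three cases are distinguished.

*a) $\kappa(g;D_R)\le w^9$.* Proposition 2.5 and (8) give (7).

*b) $bS_u\le w\Psi_u$.* Let $e$ be a unit vector with $|B_ue|=b$. Then
$$\int_{D_R}|e\cdot\nabla g|\le2bS_u/\Psi_u\le2w.$$
After interchanging the coordinates if necessary, $e$ has slope at most one in absolute value. Take all $\beta_{ij}$ equal to a number $\beta\in w\mathbb Z$ within $w$ of this slope. Then $\int_{D_R}|g_x+\beta g_y|\le4w$. By (1) with $\sigma=0$, the sum on the right of (8) is at most $C$, and (7) follows.

*c) Neither a) nor b) holds.* Let $S$ be the power of two in $[S_u,2S_u)$. At $\zeta=T_u^{-1}z$,
$$1+|\nabla g|^2\ge1+w^2\frac{|\nabla r(z)-s_u|^2}{S_u^2}\ge cw^2\Big(1+\frac{|\nabla r(z)|^2}{S^2}\Big).$$
A change of variables gives
$$w^9<\kappa(g;D_R)\le Cw^{-3}\frac{|\det B_u|}{\Psi_u^2}\,S^2\kappa(r/S;E_u)\le Cw^{-3}\frac{|\det B_u|}{\Psi_u^2}\,S_u^\alpha\mu(E_u).$$
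Because $\alpha q/2=1+q/2$, this implies
$$|\det B_u|\,\Psi_u^q\le Cm^{6q}\lambda(E_u)^{1+q/2}\mu(E_u)^{q/2}.$$
Hence $\gamma_u\le Cm^4\lambda(E_u)^{1-\theta}\mu(E_u)^\theta$. For any split, the sum on the right of (8) is at most $Cm$. So (7) holds again.

Now split all nodes in this way down to depth $k^*$. Let $G_k$ be the sum of the $\gamma_u$ at depth $k$. Then $G_0\le C$. By (7), Hölder's inequality and the bound on the overlap,
$$G_{k+1}\le CG_k+C^{k+1}m^5(V\log n)^\theta.$$
Both $m$ and $C^{k^*}$ are bounded by fixed powers of $\ell_n$. Therefore
$$\sum_u\gamma_u\le\ell_n^CV^\theta.$$

Cut every branch at the first node with $\gamma_u^{1+q}\le\eta$. At most $\ell_n^CV^\theta\eta^{-1/(1+q)}$ nodes remain split, and each has at most $Cm$ children. This gives the bound on $|\tau|$.

At a node where a branch was cut, the Sobolev-Poincaré inequality applies because $q\le2$. It gives an affine $f_u$ with $\int_{E_u}|r-f_u|^q\le C|\det B_u|\Psi_u^q\le C\eta$. At any other terminal node the depth is $k^*$, and $f_u=0$ gives the bound $C/n\le2C\eta$. ■

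The stopping rule goes back to Birman and Solomyak (1967). The toleration of a constant loss in each of few, large changes of scale is borrowed from induction on scales in harmonic analysis.

## 3 Data-Driven Choice of the Bandwidth Matrices

The algorithm uses the selection by pairwise tests of Birgé (2006) and Baraud (2011), followed by the pointwise rule of Lepski (see Lepski et al. (1997)). It does not depend on $\alpha$, $L$, $V$ or $p$. Put
$$[x]_a=\max(-a,\min(a,x)),\qquad\operatorname{pen}(\tau)=\frac{16}n|\tau|\log(30m).$$
Let $\mathcal A$ be the set of the numbers $2,1,\frac12,\dots$ that are at least $n^{-1/3}$.

**Step 1** Simulate an independent white noise $\tilde W$ and put $Y'=Y+n^{-1/2}\tilde W$, $Y''=Y-n^{-1/2}\tilde W$. These are independent observations of $r$ with noise level $(2/n)^{1/2}$. For every forest let $g_\tau(z)=[\hat r(z;B_\tau(z))]_1$, computed from $Y'$.

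**Step 2** For $a\in\mathcal A$ put
$$\Lambda_a(\tau,\tau')=\int_A[g_\tau-g_{\tau'}]_a\Big(\frac{g_\tau+g_{\tau'}}2\,dz-dY''\Big).$$
Let $\hat r^{(a)}=g_{\hat\tau}$, where $\hat\tau$ minimizes
$$\operatorname{crit}_a(\tau)=\operatorname{pen}(\tau)+\max_{\tau'}\big\{\Lambda_a(\tau,\tau')-\operatorname{pen}(\tau')\big\}.$$

**Step 3** For $z\in A$ let $\hat a(z)$ be the smallest $a\in\mathcal A$ such that $|\hat r^{(a)}(z)-\hat r^{(a')}(z)|\le2a'$ for all $a'\in\mathcal A$ with $a'\ge a$. Put $\hat r(z)=\hat r^{(\hat a(z))}(z)$.

At every point, $\hat r$ is a kernel estimate with a data-driven bandwidth matrix, truncated to the range of the grey values.

For $a=2$ the truncation in Step 2 is inactive. Then $\hat\tau$ minimizes
$$\tfrac12\int_Ag_\tau^2-\int_Ag_\tau\,dY''+\operatorname{pen}(\tau).$$
This criterion is additive over the nodes, so dynamic programming applies as in Donoho (1997). Given its parent, a node is determined by the orientation, the indices $i,j$ and two consecutive slopes. So at most $(Cm^2)^{k^*+1}=n^{2+o(1)}$ nodes can occur. The best split of a node is found by one shortest path problem for each orientation and column. Hence $\hat r^{(2)}$ is selected with $n^{2+o(1)}$ integrals and arithmetic operations. No such claim is made for $a<2$.

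## 4 Asymptotic Properties of the Estimator

### 4.1 Convergence of the Estimator

All norms are taken on $A$.

**Theorem 4.1** *Let $2\le\alpha\le3$, $L,V\ge1$, $1\le p<\infty$ and $p_\alpha=6/(1+\alpha)$. Under the assumptions of Section 2.1,*
$$\sup_{r\in\mathcal F_\alpha(L,V)}\big(\mathbb E\|\hat r-r\|_p^p\big)^{1/p}\le e^{C\sqrt{\log n}}\,\big(V^{1/6}n^{-1/3}\big)^{\min\{1,\,p_\alpha/p\}}.$$
*If $p\ge2$ or $\alpha=2$, the same bound holds for $\hat r^{(2)}$.*

In particular, the mean integrated squared error on $\mathcal F_2(L,V)$ is at most $V^{1/3}n^{-2/3+o(1)}$. This is a uniform counterpart of the formula of Friederichs (2002).

**Proof:** Put $\rho_a(x)=x[x]_a=\min(x^2,a|x|)$ and $\mathcal L_a(f)=\int_A\rho_a(f)$. Note that
$$\rho_a(x+y)\le4\rho_a(x)+4\rho_a(y),\qquad\rho_a(x)\le a^{2-q}|x|^q.$$
Write $\varepsilon=V^{1/6}n^{-1/3}$.

*The ideal forest.* Fix $a\in\mathcal A$. Let $\tau_0$ be the forest of Proposition 2.8 with $\eta=1/(na^{2-q})$, and write $g_0=g_{\tau_0}$.

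On a terminal region $P_u$ all windows lie in $E_u$, and $f_u$ is reproduced without bias. By Young's inequality, the $q$-th power of the absolute bias of the untruncated estimate has integral at most $C\eta$ over $P_u$. The variance has integral at most $8M/n$, since $P_u$ has area at most $4|\det B_u|$. Truncation does not increase the error. Hence
$$\mathbb E\mathcal L_a(g_0-r)+\operatorname{pen}(\tau_0)\le\frac{C|\tau_0|\log(30m)}n\le\ell_n^C\,a^{2-p_\alpha}\varepsilon^{p_\alpha}.\tag{9}$$

*The selected forest.* For all real $d$ and $y$,
$$|y\,[d]_a|\le\tfrac14\rho_a(d)+4\rho_a(y).$$
This is seen by treating $|y|\le|d|/4$ and $|y|>|d|/4$ separately. Apply it with $d=g_\tau-g_0$ and $y=g_0-r$. Given $Y'$, the mean of $\Lambda_a(\tau,\tau_0)$ is then at least $\frac14\mathcal L_a(d)-4\mathcal L_a(y)$. Its variance is at most $2\mathcal L_a(d)/n$. So there are conditionally standard normal variables $\xi_\tau$ with
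$$\Lambda_a(\tau,\tau_0)\ge\tfrac18\mathcal L_a(g_\tau-g_0)-4\mathcal L_a(g_0-r)-4\xi_\tau^2/n.\tag{10}$$

A forest is determined by listing, for each node, its slope and whether it is terminal or split in one of the two orientations. Hence there are at most $(15m)^N$ forests with $N$ nodes, and $\sum_\tau(30m)^{-|\tau|}\le1$. Put $Z=\max_\tau\{4\xi_\tau^2/n-\operatorname{pen}(\tau)\}$. Jensen's inequality and $\mathbb Ee^{\xi_\tau^2/4}=\sqrt2$ give $\mathbb EZ\le C/n$.

By (10) and the antisymmetry of $\Lambda_a$,
$$\operatorname{crit}_a(\tau_0)\le\operatorname{pen}(\tau_0)+4\mathcal L_a(g_0-r)+Z,$$
$$\operatorname{crit}_a(\hat\tau)\ge\tfrac18\mathcal L_a(\hat r^{(a)}-g_0)-4\mathcal L_a(g_0-r)-Z-\operatorname{pen}(\tau_0).$$
Since $\operatorname{crit}_a(\hat\tau)\le\operatorname{crit}_a(\tau_0)$, it follows from (9) that
$$\mathbb E\mathcal L_a(\hat r^{(a)}-r)\le\ell_n^C\,a^{2-p_\alpha}\varepsilon^{p_\alpha}.\tag{11}$$

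For $a=2$ the left side is $\mathbb E\|\hat r^{(2)}-r\|_2^2$. The statement on $\hat r^{(2)}$ follows, for $p\ge2$ from $|\hat r^{(2)}-r|\le2$, and for $\alpha=2$, $p<2$ from Hölder's inequality.

*The pointwise step.* By (11), the set where $|\hat r^{(a)}-r|>a$ has expected area at most $\ell_n^C(\varepsilon/a)^{p_\alpha}$. Suppose that $z$ lies in none of these sets for the levels $a'\ge a$. Then $\hat a(z)\le a$, and therefore $|\hat r(z)-r(z)|\le3a$. Summing a geometric series shows that the set where $|\hat r-r|>3a$ has expected area at most $\ell_n^C(\varepsilon/a)^{p_\alpha}$.

The set $\mathcal A$ has $O(\log n)$ elements, and the smallest is below $2\varepsilon$. Hence
$$\mathbb E\|\hat r-r\|_{p_\alpha}^{p_\alpha}\le\ell_n^C\varepsilon^{p_\alpha}.$$
Use Hölder's inequality for $p<p_\alpha$, and $|\hat r-r|\le2$ for $p>p_\alpha$. ■

### 4.2 Optimality of the Rates

**Theorem 4.2** *For $2\le\alpha\le3$, $L,V\ge1$ and $1\le p<\infty$ there is $c>0$ such that, for all large $n$, every estimator $\tilde r$ satisfies*
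$$\sup_{r\in\mathcal F_\alpha(L,V)}\big(\mathbb E\|\tilde r-r\|_p^p\big)^{1/p}\ge c\,n^{-\min\{1/3,\ 2/(p(1+\alpha))\}}.$$

**Proof:** Assouad's lemma (see Tsybakov (2009), Chapter 2) is used in the following form. Let the functions $\psi_j$ have disjoint supports in $A$ and satisfy $n\|\psi_j\|_2^2\le1$. If all functions $r=r_0+\sum_j\omega_j\psi_j$, $\omega_j\in\{0,1\}$, belong to the class, then the supremum of $\mathbb E\|\tilde r-r\|_p^p$ is at least $c_p\sum_j\|\psi_j\|_p^p$.

Fix a smooth function $\psi\ne0$ supported in $(-1,1)^2$ and a small constant $c_2>0$.

*Bumps on a plane.* Take $r_0=0$, $h=n^{-1/6}$ and $\psi_j=c_2h^2\psi((z-z_j)/h)$, with the number of bumps of order $h^{-2}$. The function $r$ and its first two derivatives are bounded by $Cc_2$, so $r\in\mathcal F_2(1,1)$. Moreover, $\sum_j\|\psi_j\|_p^p\ge cn^{-p/3}$.

*Bumps on a steep wall.* Put $s=n^{2/(1+\alpha)}$ and $h=s/n$. Then $hs\ge1$ and $s/h^2=s^\alpha$. Let $\chi$ be smooth and nondecreasing, with $|\chi|\le2$ and $\chi(t)=t$ on $[-1,1]$. Take
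$$r_0=\tfrac18\chi\big(s(y-\tfrac12)\big),\qquad\psi_j=c_2\,\psi\Big(\frac{x-x_j}h,\ s(y-\tfrac12)\Big),$$
with the number of bumps of order $1/h$. Then $\|\psi_j\|_2^2\le Cc_2^2/n$ and $|r|\le1$. Also
$$\int|\nabla r|\le\tfrac12+Cc_2\big(1+(hs)^{-1}\big)\le1.$$
The Hessian determinant vanishes outside the bumps. On the bumps $r_y\ge s/16$, and $\int|\det D^2r|\le Cc_2^2s^\alpha$. Therefore
$$\kappa_+(r/S)=S\int\frac{(\det D^2r)_+}{(S^2+|\nabla r|^2)^{3/2}}\le\frac{Cc_2^2\,S\,s^\alpha}{S^{3-\alpha}(s/16)^\alpha}\le S^{\alpha-2}.$$
Thus $r\in\mathcal F_\alpha(1,1)$, and $\sum_j\|\psi_j\|_p^p\ge c/s=cn^{-2/(1+\alpha)}$. ■

The second construction explains why a plain curvature bound does not help in $L^2$. A pattern on a steep wall hardly turns the normal, so it costs little curvature. When the contrast is reduced, the wall flattens and the curvature of the pattern becomes visible.

### 4.3 Two or Three Bandwidth Parameters

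For a fixed smooth image with definite Hessian, the rotation angle improves only the constant (Friederichs (2002)). Uniformly over $\mathcal F_2$ it changes the rate, even if the other two parameters are chosen with knowledge of $r$.

**Proposition 4.3** *Let $K\ge0$ and $1\le p<\infty$. For all large $n$ there is $r\in\mathcal F_2(1,1)$ with the following property. For every nonrandom diagonal bandwidth function $B(z)$ whose windows lie in $[0,1]^2$,*
$$\big(\mathbb E\|\hat r(\cdot\,;B(\cdot))-r\|_p^p\big)^{1/p}\ge c\,n^{-1/4}.$$

**Proof:** Take $h=n^{-1/4}$ and $r=\frac h2\sin((x+y)/h)$, so that $\det D^2r=0$. For diagonal entries $b_1,b_2>0$ the estimator has mean $\hat K(b_1/h,b_2/h)\,r(z)$, where $\hat K$ is the Fourier transform of $K$. Since $K$ is a probability density, $\hat K\le1-c$ outside the open unit disc.

If $\max(b_1,b_2)\ge h$, the absolute bias is therefore at least $c|r(z)|$. Otherwise the variance is at least $M/(nh^2)=Mh^2$. In both cases $\mathbb E|\hat r(z;B)-r(z)|^p\ge c|r(z)|^p$. Integration over $A$ gives the result. ■

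### 4.4 Open Points

Theorems 4.1 and 4.2 determine the minimax exponent, but they differ by the factor $\exp(C\sqrt{\log n})$. It is not shown here whether this factor can be replaced by a power of $\log n$, as is possible for cartoons. The behaviour at the border of the image and the case of point samples on a grid are not treated.

## References

Y. Baraud. Estimator selection with respect to Hellinger-type risks. *Probability Theory and Related Fields*, 151, 2011.

L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 42, 2006.

M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik*, 73, 1967.

C. Brito-Loeza, K. Chen, and V. Uc-Cetina. Image denoising using the Gaussian curvature of the image surface. *Numerical Methods for Partial Differential Equations*, 32, 2016.

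E. M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17, 1976.

M. del Álamo, H. Li, and A. Munk. Frame-constrained total variation regularization for white noise regression. *Annals of Statistics*, 49, 2021.

D. L. Donoho. CART and best-ortho-basis: a connection. *Annals of Statistics*, 25, 1997.

D. L. Donoho. Wedgelets: nearly minimax estimation of edges. *Annals of Statistics*, 27, 1999.

M. Elsey and S. Esedoḡlu. Analogue of the total variation denoising model in the context of geometry processing. *Multiscale Modeling and Simulation*, 7, 2009.

V. Friederichs. Local smoothing methods in image processing. Preprint, Universität Heidelberg, 2002.

P. Hartman and L. Nirenberg. On spherical image maps whose Jacobians do not change sign. *American Journal of Mathematics*, 81, 1959.

M. V. Korobkov. Properties of the $C^1$-smooth functions with nowhere dense gradient range. *Siberian Mathematical Journal*, 48, 2007.

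A. P. Korostelev and A. B. Tsybakov. *Minimax Theory of Image Reconstruction*. Springer, New York, 1993.

O. V. Lepski, E. Mammen, and V. G. Spokoiny. Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Annals of Statistics*, 25, 1997.

E. Mammen. Nonparametric regression under qualitative smoothness assumptions. *Annals of Statistics*, 19, 1991.

J.-M. Mirebeau and A. Cohen. Anisotropic smoothness classes: from finite element approximation to image models. *Journal of Mathematical Imaging and Vision*, 38, 2010. arXiv:1101.1321.

A. V. Pogorelov. *Extrinsic Geometry of Convex Surfaces*. American Mathematical Society, Providence, 1973.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, New York, 2009.
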